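\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[sort]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bE}{\operatorname{\mathbb{E}}}
\newcommand{\poa}{\mathsf{PoA}}
\newcommand{\pos}{\mathsf{PoS}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\title{Best-Equilibrium Efficiency of the Generalized Second-Price Auction\\ for Value Maximizers with Divisible Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When bidders are ROI-constrained value maximizers, smooth discount factors are known to help the worst equilibrium of the generalized second-price auction. We show that they hurt the best one. We let each auction be divided into many equal parts, and let each bidder overspend by an arbitrarily small amount; our negative results also hold without these two conventions. If $\rho$ is the ratio of the second discount factor to the first, the price of stability is at most $(1+\sqrt{1-\rho})/2$. Equality holds for two slots and for all log-concave or power-law discount factors. For arbitrary discount factors we determine the worst-case welfare loss of the best equilibrium within a factor of $4$. We also find the exact trade-off between the price of anarchy and the price of stability over all discount factors. Geometric discount factors approach it as the number of slots grows.
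\end{abstract}

\section{Introduction}

The classical case for the generalized second-price (GSP) auction rests on its good equilibria. With quasi-linear bidders and complete information, GSP has a fully efficient equilibrium, whatever the click probabilities of the slots may be~\citep{edelman2007,varian2007}. That is, its price of stability (PoS)~\citep{anshelevich2008}, the fraction of the optimal welfare guaranteed in the best equilibrium, is $1$.

Much of today's bidding is done by autobidders, which maximize total value across many auctions subject to a return-on-investment (ROI) constraint~\citep{aggarwal2019}. For such value maximizers, \citet{deng2023gsp} study the \emph{worst} equilibrium of GSP. They show that the price of anarchy (PoA) is governed by the discount factors $d_1 \ge d_2 \ge \cdots$ of the slots. Their guarantee tends to $0$ as $d_2/d_1$ tends to $0$, and it approaches $1/2$ when there are many slots of equal quality. A platform that can shape its page might conclude that the slots should be made as similar as possible.

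This leaves the classical question untouched: \emph{does GSP still have a good equilibrium under autobidding, and do smooth discount factors help that equilibrium too?} We find that efficiency is lost as soon as there is a second slot, and that smoothness works in the opposite direction.

\subsection{Our Results}

We use the model of \citet{deng2023gsp}, where bids need not be proportional to values and may be random or infinite. We add two conventions. Traffic is divisible: an auction may be run as many small identical auctions. And an equilibrium strategy may overspend by an arbitrarily small $\eps > 0$, while deviations must meet the ROI constraint exactly. Only our constructions of good equilibria use these conventions. Call a vector $d$ of discount factors a \emph{layout}, and write
\[
    \rho = \frac{d_2}{d_1}, \qquad
    \theta = \max_k \frac{k\, d_{k+1}}{d_1 + \dots + d_k}, \qquad
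    \varphi(x) = \frac{1 + \sqrt{1-x}}{2}.
\]
We construct equilibria with a fine-grained welfare guarantee (Theorem~\ref{thm:main}), and for every layout we construct instances in which no equilibrium does noticeably better than $\varphi(\theta)$ (Theorem~\ref{thm:tight}). These results have three consequences.
\begin{itemize}
    \item The PoS is \emph{exactly} $\varphi(\rho)$ for every \emph{regular} layout, a class that includes all two-slot, log-concave and power-law layouts (Corollary~\ref{cor:exact}). For example, if $d_k = 1/k$, then the PoS is about $0.854$, whereas the PoA is at most $1/3$.
    \item Every layout satisfies $1/(1+\theta) \le \pos \le \varphi(\theta)$, so the loss $1 - \pos$ lies between $\theta/4$ and $\theta$. The PoS is $1$ exactly when there is one slot, and $1/2$ exactly when $d_1 = d_2$.
    \item Every layout with at least two slots satisfies
    \[
        \frac{\poa}{1 - \poa} \le 4 \cdot \pos \cdot (1 - \pos),
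    \]
    and geometric layouts approach equality as the number of slots grows (Theorem~\ref{thm:frontier}). This determines the Pareto frontier of the two measures over all layouts, regular or not.
\end{itemize}
We do not determine the exact PoS of irregular layouts. We also do not know whether the positive results hold for exact equilibria of undivided auctions. Our equilibria are supported by high bids from lower-ranked bidders, and we make no claim under a no-overbidding restriction.

\subsection{Further Related Work}

\citet{aggarwal2019} describe optimal autobidding through Lagrange multipliers, and show that second-price auctions can lose half of the welfare because surplus from one auction finances overbidding in another. We use both ideas. Under uniform bidding, GSP guarantees half of the optimal welfare~\citep{deng2021}. \citet{duetting2026} prove existence and a tight factor of $1/2$ for uniform-bidding equilibria, even when a bidder may win several slots. Such equilibria need not withstand non-uniform deviations. For unrestricted bids, the best welfare guarantee that we know of in the plain GSP auction is that of \citet{deng2023gsp}, which is always below $1/2$. Sharing tied goods fractionally is a standard way to obtain equilibria~\citep{conitzer2022,li2024}, and divisible traffic plays that role here.

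Best equilibria have been studied for first-price auctions with utility maximizers~\citep{jin2023,filos2026}, and from a computational viewpoint for second-price autobidding~\citep{anagnostides2026}. \citet{filos2019} study the frontier between the PoA and the PoS for scheduling mechanisms. Our slot prices are those of the highest symmetric equilibrium of \citet{varian2007}. Our bidder-dependent weighting of the ROI constraints is similar in spirit to the type-dependent smoothness of \citet{colini2025}, although our weights depend on the equilibrium itself.

\section{Preliminaries}

\paragraph{Auctions and layouts.}
A layout with $s$ slots is a vector $d_1 \ge \dots \ge d_s > 0$. We set $d_k = 0$ for $k > s$ and write $D_k = \sum_{\ell \le k} d_\ell$. An instance $I$ has $n$ bidders and $m$ auctions. Auction $j$ has a layout $(d_{j,k})_k$ with fewer than $n$ slots, and bidder $i$ has value $v_{i,j} \ge 0$ per click in it. Bids lie in $[0,\infty]$. GSP ranks the bidders by bid, favoring smaller indices in ties. The bidder in position $k$ gets $d_{j,k}$ clicks and pays the next bid per click; positions without a slot pay nothing. Let $\opt_j$ be the largest welfare of any ranking in auction $j$. We assume $\opt = \sum_j \opt_j > 0$.

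\paragraph{Value maximizers and equilibria.}
Bidders may randomize, independently of one another. Let $V_i$ and $P_i$ be bidder $i$'s expected total value and payment, and let $V_i'$ and $P_i'$ be the same quantities after a unilateral deviation. The welfare is $\sum_i V_i$. A strategy profile is an \emph{$\eps$-equilibrium} if, for every bidder $i$,
\begin{itemize}
    \item $P_i \le V_i + \eps$, and
    \item every (possibly randomized) deviation with $P_i' \le V_i'$ has $V_i' \le V_i$.
\end{itemize}
The case $\eps = 0$ is the equilibrium notion of \citet{deng2023gsp}, and we call it \emph{exact}.

\paragraph{The prices of stability and anarchy.}
The subdivision $I^R$ replaces each auction of $I$ by $R$ copies with values $v_{i,j}/R$. It is an ordinary instance, with the same layouts and the same optimal welfare. For a finite set $\cD$ of layouts, define
\[
    \pos(\cD) = \inf_{I}\ \inf_{\eps > 0}\ \sup_{R,\ \eps\text{-equilibria of } I^R}\ \frac{\sum_i V_i}{\opt},
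\]
where $I$ ranges over instances with layouts in $\cD$. We write $\pos(d)$ for $\pos(\{d\})$. We let $\poa(d)$ be the infimum of the same ratio over all exact equilibria of all instances with layout $d$ in every auction.

\paragraph{Measures of smoothness.}
In addition to $\rho$ and $\theta$, we use
\[
    \sigma = \max_{k \in [s]} \left( \frac{k \sqrt{d_{k+1}}}{\sum_{\ell \le k} \sqrt{d_\ell}} \right)^2 .
\]
We have $\rho \le \theta \le \sigma \le 1$, where the middle inequality is Cauchy--Schwarz. A layout is \emph{regular} if $\sigma = \rho$, that is, if the maximum is attained at $k=1$. The following layouts are regular.
\begin{itemize}
    \item Layouts with $d_{k+1} \le \rho\, d_k$ for all $k$, since then $\sqrt{d_{k+1}} \le \sqrt{\rho\, d_\ell}$ for all $\ell \le k$. These include all layouts with at most two slots and all log-concave layouts, such as geometric and linear ones.
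    \item Power laws, where $d_k = k^{-c}$ for $k \le s$ and $c \ge 0$. For $k < s$, Jensen's inequality gives $\frac1k \sum_{\ell \le k} \ell^{-c/2} \ge (\frac{k+1}{2})^{-c/2} = \sqrt{d_{k+1}/\rho}$.
\end{itemize}

\section{An Overview of the Analysis}

\paragraph{Why a second slot hurts.}
A value maximizer behaves like a quasi-linear bidder with inflated values $v_{i,j}/(1-t_i)$, for some $t_i \in [0,1]$. Welfare is lost when bidders inflate by different amounts, and inflation is paid for by surplus. A good equilibrium should therefore leave little surplus. With one slot, the runner-up can remove all of it by bidding high. With two slots, the winner can respond by dropping to the second one.

This suggests the following informal calculation. Suppose some bidders face no competition on traffic worth $1$. They can get value $\rho$ for free, which forces $tV \ge \rho$, where $V$ is their total value. Suppose they also buy, at price $1$, traffic that is worth $\alpha$ to them and $1$ to others. Then $t = 1-\alpha$ and $V = 1+\alpha$. They take all of that traffic when $(1-\alpha)(1+\alpha) = \rho$, and the welfare ratio is then $(1+\alpha)/2 = \varphi(\rho)$.

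\paragraph{Our approach.}
To construct a good equilibrium, we charge the highest envy-free prices for the inflated values. Section~\ref{sec:single} bounds the optimal welfare of one auction by its revenue plus the bidders' surpluses, with bidder $i$'s surplus weighted in proportion to $1/t_i$. These weights are the same in every auction. Section~\ref{sec:all} chooses the $t_i$ by a fixed-point argument, so that the surpluses essentially cancel when we sum over auctions.

The converse must handle equilibria that are not envy-free. For instance, two high-value bidders can keep everyone else out of a two-slot auction with high bids. They pay nothing for the second slot, and they share the cost of the first by taking turns. Section~\ref{sec:tight} rules out all such arrangements by drawing values from a distribution with a very steep tail. Then, whatever the $t_i$ are, the top inflated values are nearly tied, apart from a few bidders who can afford very little. This forces a high price on every slot.

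\section{Pricing an Individual Auction}
\label{sec:single}

In this section we fix one auction and drop the index $j$ from its values and layout. Given $t \in [0,1)^n$, let $w_i = v_i/(1-t_i)$ be the \emph{inflated values}, and let $w_{(1)} \ge \dots \ge w_{(n)}$ be these values in order. A ranking is \emph{sorted} if it lists the bidders in nonincreasing order of $w_i$. The \emph{price} of position $k \in [n]$ is
\[
    q_k = \sum_{\ell = k}^{n} (d_\ell - d_{\ell+1})\, w_{(\ell)} .
\]
Prices are continuous in $t$, and $q_k = 0$ for $k > s$. We recall their standard properties.

\begin{lemma}
\label{lem:prices}
    (a) $0 \le q_k \le d_k w_{(k)}$ for all $k$. (b) $q_k/d_k$ is nonincreasing over $k \in [s]$. (c) $w_{(k)} d_k - q_k \ge w_{(k)} d_\ell - q_\ell$ for all $k, \ell \in [n]$.
\end{lemma}
\begin{proof}
    Part (a) follows from $w_{(\ell)} \le w_{(k)}$ for $\ell \ge k$. For (b), let $k < s$. Then $q_k = (d_k - d_{k+1}) w_{(k)} + q_{k+1}$, and $w_{(k)} \ge q_{k+1}/d_{k+1}$ by (a). For (c), moving from position $\ell+1$ to position $\ell$ changes the utility of a bidder with value $w_{(k)}$ by $(d_\ell - d_{\ell+1})(w_{(k)} - w_{(\ell)})$. This is nonnegative for $\ell \ge k$ and nonpositive for $\ell < k$.
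\end{proof}

Call a pair $(y, \Lambda)$ of nonnegative numbers \emph{admissible} for a layout if
\begin{equation}
\label{eq:adm}
    \sum_{\ell \le k} \left( y \sqrt{d_\ell} - \sqrt{d_{k+1}} \right)^2 \le \Lambda \cdot (D_k - k\, d_{k+1}) \qquad \text{for all } k \in [s].
\end{equation}
For $k = s$ this says $y^2 \le \Lambda$, and for $k > s$ it would say the same. The next lemma is the main claim of this section.

\begin{lemma}
\label{lem:single}
    Let $(y,\Lambda)$ be admissible, let $t \in (0,1)^n$, and fix a sorted ranking. Let $x_i$ and $p_i$ be the discount factor and the price of bidder $i$'s position. Then
    \[
        \opt_j \le \sum_{i \in [n]} \left[ (1+\Lambda)\, p_i + \frac{y^2}{t_i} \, (v_i x_i - p_i) \right].
    \]
\end{lemma}
\begin{proof}
    Rename the bidders so that bidder $i$ is in position $i$. Let $x^*_i$ be bidder $i$'s discount factor in an arbitrary second ranking. Since $v_i = (1-t_i) w_i$, it suffices to prove
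    \begin{equation}
    \label{eq:linear}
        \sum_i (1-t_i) w_i x_i^* \le \sum_i \left[ (1+\Lambda)\, q_i + \frac{y^2}{t_i} \big( (1-t_i) w_i d_i - q_i \big) \right].
    \end{equation}
    For fixed $t$ and $x^*$, both sides are linear in $w$ on the cone $w_1 \ge \dots \ge w_n \ge 0$. So we need only check the generators of this cone, where for some $k \in [n]$ we have $w_i = 1$ for $i \le k$ and $w_i = 0$ for $i > k$.

    Write $\delta = d_{k+1}$. Bidders $i > k$ contribute nothing to either side. For $i \le k$ we have $q_i = d_i - \delta$, so the right side of \eqref{eq:linear} equals
    \[
        (1+\Lambda)(D_k - k\delta) - y^2 D_k + \sum_{i \le k} \frac{y^2 \delta}{t_i}.
    \]
    Let $r(i) \in [k]$ be the rank of $i$ among bidders $1, \dots, k$ in the second ranking. Then $x_i^* \le d_{r(i)}$, so the left side is at most $D_k - \sum_{i \le k} t_i d_{r(i)}$. The right side minus the left side is therefore at least
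    \[
        \Lambda (D_k - k\delta) - k\delta - y^2 D_k + \sum_{i \le k} \left( \frac{y^2 \delta}{t_i} + t_i d_{r(i)} \right).
    \]
    By the AM--GM inequality, the $i$-th summand is at least $2y\sqrt{\delta\, d_{r(i)}}$. As $r$ is a permutation of $[k]$, the expression is at least $\Lambda (D_k - k\delta) - \sum_{\ell \le k} (y\sqrt{d_\ell} - \sqrt{\delta})^2$, which is nonnegative by \eqref{eq:adm}.
\end{proof}

\section{Assembling an Equilibrium of All Auctions}
\label{sec:all}

We now choose the inflation levels, sum Lemma~\ref{lem:single} over the auctions, and turn the prices into GSP bids. Different auctions may have different layouts.

\begin{theorem}
\label{thm:main}
    Let $(y,\Lambda)$ be admissible for every layout of an instance $I$. For every $\eps > 0$ and all sufficiently large $R$, the subdivision $I^R$ has an $\eps$-equilibrium in deterministic finite bids with
    \[
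        \sum_i V_i \ge \frac{\opt}{1+\Lambda} - n\eps .
    \]
\end{theorem}
\begin{proof}
    Choose a cap $T \in (0,1)$ close enough to $1$ that $y^2/T \le 1+\Lambda$ and
    \begin{equation}
    \label{eq:cap}
        \frac{v_{i,j}\,(d_{j,1} - d_{j,k})}{1-T} > \opt + n\eps \qquad \text{whenever } v_{i,j}\,(d_{j,1} - d_{j,k}) > 0 .
    \end{equation}
    The first requirement can be met because $y^2 \le \Lambda$.

    \paragraph{The fixed point.}
    A state consists of $t \in [0,T]^n$ and, for each auction $j$, a distribution $\pi_j$ over rankings. The vector $t$ determines prices $q_{j,k}$ as in Section~\ref{sec:single}. Let $\bar V_i$ and $\bar P_i$ be the expected total value and price of bidder $i$'s positions under $\pi$, and put $S_i = \bar V_i - \bar P_i + \eps/2$. This is a continuous function of the state.

    Map a state $(t,\pi)$ to the set of all states $(t',\pi')$ in which each $t_i'$ maximizes $t_i' \cdot S_i(t,\pi)$ over $[0,T]$, and each $\pi_j'$ is supported on rankings that are sorted under $t$. This correspondence has nonempty convex values. Its graph is closed, because a ranking that is not sorted under $t$ is not sorted near $t$. By Kakutani's theorem it has a fixed point $(t,\pi)$.

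    At the fixed point, $S_i < 0$ implies $t_i = 0$, and $S_i > 0$ implies $t_i = T$. If $t_i = 0$, then $\bar P_i \le \bar V_i$ by Lemma~\ref{lem:prices}(a), so $S_i > 0$, a contradiction. Hence $t_i > 0$ and $S_i \ge 0$ for all $i$. Call $i$ \emph{binding} if $S_i = 0$, and \emph{capped} otherwise. Capped bidders have $t_i = T$.

    \paragraph{The welfare.}
    Averaging Lemma~\ref{lem:single} over $\pi_j$ and summing over $j$ gives
    \[
        \opt \le \sum_i \left[ (1+\Lambda) \bar P_i + \frac{y^2}{t_i} (\bar V_i - \bar P_i) \right].
    \]
    If $\bar P_i \ge \bar V_i$, the $i$-th term is at most $(1+\Lambda) \bar P_i \le (1+\Lambda)(\bar V_i + \eps/2)$. Otherwise $i$ is capped, so $y^2/t_i \le 1+\Lambda$ and the term is at most $(1+\Lambda) \bar V_i$. Thus $\sum_i \bar V_i \ge \opt/(1+\Lambda) - n\eps/2$.

    \paragraph{The bids.}
    Assign to each of the $R$ copies of auction $j$ a ranking in the support of $\pi_j$, with frequencies that tend to $\pi_j$ as $R \to \infty$. Let $V_i$ and $P_i^\circ$ be the total value and price of $i$'s positions, where position $k$ in a copy of $j$ has price $q_{j,k}/R$. These tend to $\bar V_i$ and $\bar P_i$. So for large $R$, the welfare bound of the theorem holds, $P_i^\circ < V_i + \eps$ for all $i$, and $P_i^\circ \ge V_i$ for binding $i$.

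    In a copy of $j$, for each slot $k$, let the bidder in position $k+1$ bid $q_{j,k}/(R\, d_{j,k})$. Let the first bidder bid the same as the second, and let the remaining bidders bid $0$. Then add $(n-k)\gamma$ to the bid in each position $k$, for a small $\gamma > 0$. By Lemma~\ref{lem:prices}(b) the bids strictly decrease with the position, so GSP produces the assigned ranking. For small enough $\gamma$, the actual payments satisfy $P_i \le V_i + \eps$.

    \paragraph{The deviations.}
    Suppose bidder $i$ deviates and wins slot $k$ in a copy of $j$. She pays the $k$-th highest of the other bids per click. This is at least the $(k+1)$-th highest of the original bids, so her payment is at least $q_{j,k}/R$. Apply Lemma~\ref{lem:prices}(c) in every copy, multiply by $1-t_i$, and sum. Every deviation then satisfies
    \[
        V_i' - (1-t_i) P_i' \le V_i - (1-t_i) P_i^\circ .
    \]
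    If $i$ is binding and $P_i' \le V_i'$, the left side is at least $t_i V_i'$ and the right side is at most $t_i V_i$. Since $t_i > 0$, we get $V_i' \le V_i$.

    Now let $i$ be capped, and let $k$ be her position in some copy of $j$. Lemma~\ref{lem:prices}(c) gives
    \[
        \frac{v_{i,j}\,(d_{j,1} - d_{j,k})}{1-T} \le q_{j,1} \le \sum_{i'} \bar P_{i'} \le \opt + n\eps .
    \]
    By \eqref{eq:cap}, $v_{i,j} d_{j,k} = v_{i,j} d_{j,1}$. She therefore already receives the largest possible value in every copy.
\end{proof}

The tolerance $\eps$ can be removed under extra assumptions. Suppose that auctions may be cut into unequal parts, each with its own tie-breaking order, and that every bidder has positive value in some auction with fewer positive values than slots. Then $t_i = 0$ already implies $\bar P_i < \bar V_i$. The proof goes through with $\eps = \gamma = 0$ and no rounding, and it yields an exact equilibrium.

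\paragraph{Two explicit bounds.}
The best bound in Theorem~\ref{thm:main} is found by optimizing over the single parameter $y$. Two particular choices suffice for our purposes.

\begin{corollary}
\label{cor:explicit}
    Let $\sigma$ and $\theta$ be the largest values of these parameters over a finite set $\cD$ of layouts. Then $\pos(\cD) \ge \max\{\varphi(\sigma),\, 1/(1+\theta)\}$.
\end{corollary}
\begin{proof}
    Fix a layout in $\cD$ and $k \in [s]$. Write $\delta = d_{k+1}$ and $Q = \sum_{\ell \le k} \sqrt{d_\ell}$. The left side of \eqref{eq:adm} is $y^2 D_k - 2y\sqrt{\delta}\, Q + k\delta$.

    First take $y \in [0,1]$ with $2y/(1+y^2) = \sqrt{\sigma}$, and $\Lambda = y^2$. Condition \eqref{eq:adm} becomes $(1+y^2)\, k\delta \le 2y\sqrt{\delta}\, Q$, which holds because $k\sqrt{\delta} \le \sqrt{\sigma}\, Q$. Since $\sqrt{1-\sigma} = (1-y^2)/(1+y^2)$, we have $1/(1+\Lambda) = \varphi(\sigma)$.

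    Next take $y = \Lambda = \theta$. As $\sqrt{\delta}\, Q \ge k\delta$, the left side of \eqref{eq:adm} minus its right side is at most $(1-\theta)(k\delta - \theta D_k) \le 0$.
\end{proof}

\section{Tightness of the Guarantee}
\label{sec:tight}

We now give hard instances for each individual layout. The bound covers randomized and infinite bids. It includes the case $R = 1$ and $\eps = 0$, which is the unmodified model of \citet{deng2023gsp}.

\begin{theorem}
\label{thm:tight}
    For every layout $d$ and every $\gamma > 0$, there are an instance $I$ with layout $d$ in every auction and a number $\eps_0 > 0$ with the following property. For all $R \ge 1$ and $\eps \in [0,\eps_0]$, every $\eps$-equilibrium of $I^R$ has welfare at most $(\varphi(\theta) + \gamma) \cdot \opt$.
\end{theorem}

The proof uses the fact that every equilibrium has inflation levels.

\begin{lemma}
\label{lem:dual}
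    In an $\eps$-equilibrium, every bidder $i$ has a number $t_i \in [0,1]$ such that all deviations with $P_i' < \infty$ satisfy
    \[
        V_i' - (1-t_i) P_i' \ \le\ t_i V_i \ \le\ V_i - (1-t_i) P_i + (1-t_i)\,\eps .
    \]
\end{lemma}
\begin{proof}
    The pairs $(V_i', V_i' - P_i')$ arising from such deviations form a convex set, since deviations can be mixed. This set avoids the open quadrant $(V_i,\infty) \times (0,\infty)$. A separating line has a nonnegative normal, which we scale to $(t_i, 1-t_i)$. This gives the first inequality. The second follows from $P_i \le V_i + \eps$.
\end{proof}

Call $i$ \emph{saturated} if $t_i = 1$. A saturated bidder cannot gain value at any finite expected cost. For an unsaturated bidder, \emph{utility} will mean quasi-linear utility with the inflated values $v_{i,j}/(1-t_i)$. By Lemma~\ref{lem:dual}, no deviation raises her expected utility by more than $\eps$.

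\begin{proof}[Proof of Theorem~\ref{thm:tight}]
    If $s = 1$, then $\varphi(\theta) = 1$ and there is nothing to prove. Let $s \ge 2$, and scale the layout so that $D_s = 1$. Fix $k < s$ with $\theta = k\, d_{k+1}/D_k$. Fix $\alpha \in (\sqrt{1-\theta}, 1)$. Since $(1-\alpha)(1+\alpha) < \theta$, we can choose $\tau$ with
    \[
        1 - \alpha < \tau < \frac{\theta}{1+\alpha}, \qquad \text{and we put} \qquad \omega = \frac{\alpha}{1-\tau} > 1 .
    \]
    Below, $\eta > 0$ is sufficiently small in terms of $d$, $\alpha$ and $\tau$, and $O(\cdot)$ hides constants that depend only on these three. We will bound the welfare ratio by $(1+\alpha)/2 + O(\eta)$. The theorem follows by taking $\alpha$ close to $\sqrt{1-\theta}$ and then $\eta$ small.

    \paragraph{The instance.}
    Let $\kappa = 1-\eta$, $G = \lceil \eta^{-2} \rceil$ and $K = G/\eta$. Choose integers $L$ and $N$ with $\kappa^L \le \eta/G$ and $N \ge G K^L/\eta$. There are $N$ groups of $k$ \emph{rich} bidders, and there are $N$ \emph{poor} bidders. So $n = (k+1)N$, and we set $\eps_0 = \eta^2/n$. Let $\xi_1, \dots, \xi_n$ be independent random variables on $\{1, \kappa, \dots, \kappa^L\}$ with
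    \[
        \Pr[\xi_i \ge \kappa^\ell] = K^{\ell - L} \qquad (0 \le \ell \le L).
    \]
    Note that $\bE[\xi_i] \le \sum_\ell \kappa^\ell K^{\ell-L} \le 2\kappa^L \le 2\eta/G$. There are two kinds of auctions.
    \begin{itemize}
        \item Each group $h$ has a \emph{home} auction. Its members have value $a = 1/(N D_k)$ there, and all other bidders have value $0$.
        \item Each possible vector $\xi$ has a \emph{contested} auction. There, a poor bidder $i$ has value $\Pr[\xi] \cdot \xi_i$, and a rich bidder $i$ has value $\Pr[\xi] \cdot \alpha \xi_i$.
    \end{itemize}
    In $I^R$, we measure values and bids in units of $1/R$ in a home copy, and in units of $\Pr[\xi]/R$ in a contested copy. A total over the copies of a home auction is then an expectation over a uniformly random copy. A total over all contested copies is an expectation over a random $\xi$ and a uniformly random copy.

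    We will twice use the following consequence of Chebyshev's inequality: a sum of independent indicators with mean at least $G$ is below $G/2$ with probability at most $4/G$. The home auctions contribute $1$ to $\opt$. The number of poor bidders with $\xi_i = 1$ has mean $N K^{-L} \ge G$, so it is at least $s$ with probability $1 - O(\eta)$. Hence
    \begin{equation}
    \label{eq:opt}
        \opt \ge 2 - O(\eta).
    \end{equation}
    The rich bidders together receive value at most $1+\alpha$. It remains to show that the poor bidders receive $O(\eta)$.

    Fix an $\eps$-equilibrium of $I^R$ with $\eps \le \eps_0$, and numbers $t_i$ from Lemma~\ref{lem:dual}. Every bidder satisfies
    \begin{equation}
    \label{eq:small}
        P_i \le V_i + \eps \le 1/N + \bE[\xi_i] + \eps \le 4\eta/G .
    \end{equation}

    \paragraph{Step 1: few bidders are saturated.}
    Expected payments are finite, so each copy almost surely has at most one infinite bid. Fix a contested copy. A large finite bid there wins one of the first two slots with probability arbitrarily close to $1$. All values in this copy are positive, so each saturated bidder must already get at least $d_2$ expected clicks in it. As $D_s = 1$, at most $1/d_2$ bidders are saturated.

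    \paragraph{Step 2: many rich bidders inflate.}
    Let $Z_h$ be the expected total payment of non-members in the copies of home auction $h$. An unsaturated bidder pays at most $\eps$ in total where her value is zero, since she could bid $0$ there. By Step~1 and \eqref{eq:small},
    \[
        \sum_h Z_h \le n\eps + \frac{4\eta}{G d_2} = O(\eta^2).
    \]
    In a random copy of $h$, let $B$ be the event that at least two non-members bid $\eta a$ or more. On $B$, the highest-ranked non-member is in one of the first $k+1$ positions and pays at least $\eta a$ per click. So $\Pr[B] \le Z_h/(d_{k+1} \eta a)$.

    Let a member $i$ deviate to bidding $\eta a$ in every copy of $h$, and $0$ elsewhere. She never pays more than $\eta a$ per click. Outside $B$, at most $k$ bidders rank above her. Lemma~\ref{lem:dual} gives
    \[
        t_i V_i \ge V_i' - P_i' \ge (1-\eta)\, a\, d_{k+1} (1 - \Pr[B]) \ge (1-\eta) \frac{\theta}{kN} - \frac{Z_h}{\eta}.
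    \]
    Let $f$ be the fraction of rich bidders with $t_i \le \tau$. Summing over these bidders yields $\tau(1+\alpha) \ge \theta f - O(\eta)$. Since $\tau(1+\alpha) < \theta$, we get $f \le 1-\eta$ for small $\eta$. So at least $\eta N$ rich bidders have $t_i > \tau$.

    \paragraph{Step 3: the top inflated values are nearly tied.}
    From now on, consider a random contested copy. Let $w_i$ be bidder $i$'s inflated value in it, with $w_i = \infty$ if she is saturated. Each $w_i$ depends only on $\xi_i$. A rich bidder with $t_i > \tau$ and $\xi_i = 1$ has $w_i \ge \omega$, so by Step~2, $\sum_i \Pr[w_i \ge \omega] \ge \eta N K^{-L} \ge G$.

    Let $W$ be the largest real number with $\sum_i \Pr[w_i \ge W] \ge G$. It exists because the $w_i$ take finitely many values and fewer than $G$ bidders are saturated. We have
    \[
        W \ge \omega > 1 \qquad \text{and} \qquad \sum_i \Pr[w_i > W] < G .
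    \]
    Call $i$ a \emph{giant} if $w_i > W$ always holds. There are fewer than $G$ giants, and they include the saturated bidders.

    For a non-giant, the event $\{w_i > W\}$ is either empty or equal to $\{\xi_i \ge \kappa^\ell\}$ for some $\ell < L$. In the latter case, $\{w_i > W/\kappa\} = \{\xi_i \ge \kappa^{\ell-1}\}$. In both cases, $\Pr[w_i > W/\kappa] \le \Pr[w_i > W]/K$. Call a copy \emph{typical} if all non-giants have $w_i \le W/\kappa$ and at least $G/2$ bidders have $w_i \ge W$. A copy is atypical with probability at most $G/K + 4/G = O(\eta)$.

    \paragraph{Step 4: the winning bids are high.}
    Write $b_{(\ell)}$ for the $\ell$-th highest bid. Fix a typical copy, and let $\beta$ be the probability that $b_{(s)} < \kappa W$ in it. At least $G/2 - 1/d_2 \ge G/4$ unsaturated bidders have $w_i \ge W$, so one of them gets at most $4/G$ expected clicks. If she bids $\kappa W$ instead, her utility is never negative, and she wins a slot whenever $b_{(s)} < \kappa W$. Her gain in this copy is at least
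    \[
        d_s (w_i - \kappa W)\, \beta - 4 w_i/G \ \ge\ w_i \, (d_s \eta \beta - 4/G).
    \]
    Select one such bidder in each typical copy. Let each bidder, separately, deviate in the copies where she is selected and the last expression is positive. The gains sum to at most $n\eps \le \eta^2$. Since $w_i \ge 1$, this gives $\bE[\mathbf{1}_{\mathrm{typical}} \cdot (d_s \eta \beta - 4/G)] \le \eta^2$. As $1/G \le \eta^2$, we conclude that
    \begin{equation}
    \label{eq:high}
        \Pr[b_{(s)} < \kappa W] = O(\eta).
    \end{equation}

    \paragraph{Step 5: the last slot is expensive too.}
    Let $\cE$ be the event that the copy is typical, $b_{(s)} \ge \kappa W$, and the first slot goes to a non-giant. A giant who wins the first slot when $b_{(s)} \ge \kappa W$ pays at least $d_1 \kappa W$, because $s \ge 2$. By \eqref{eq:small}, the giants pay at most $4\eta$ in total. Together with Step~3 and \eqref{eq:high}, this shows $\Pr[\cE] = 1 - O(\eta)$.

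    Put $z = \kappa^2 W$ and $\Delta = W/\kappa - z = O(\eta) W$. Let each non-giant $i$, separately, deviate to the bid $b_i' = \min\{w_i, z\}$ in all typical copies. In such a copy, $0 \le w_i - b_i' \le \Delta$. Let $u_i$ and $u_i'$ be her realized utilities there before and after deviating. Then $u_i' \ge 0$, so the sum of $u_i' - u_i$ over non-giants is always at least $-W/\kappa$.

    On $\cE$ we can say more. Write $b = b_{(s+1)}$, and consider a non-giant in position $\ell \le s$. The other $s-1$ winners bid more than $z$. So if $b_i' > b$, her deviation wins slot $s$ at $b$ per click. Hence $u_i' \ge d_s (b_i' - b)^+$. There are two cases.
    \begin{itemize}
        \item If $\ell = s$, then $u_i = d_s (w_i - b) \le u_i' + d_s \Delta$.
        \item If $\ell < s$, she was paying at least $z$ per click. Since $b_i' \le z$, we have $u_i \le d_\ell (w_i - z) \le d_s (b_i' - z) + d_\ell \Delta$. Therefore
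        \[
            u_i' - u_i \ge d_s \left[ (b_i' - b)^+ + z - b_i' \right] - d_\ell \Delta \ge d_s (z-b)^+ - d_\ell \Delta .
        \]
    \end{itemize}
    Bidders without a slot have $u_i' \ge 0 = u_i$, and the second case applies to the winner of the first slot. So on $\cE$, the sum of $u_i' - u_i$ over non-giants is at least $d_s (z-b)^+ - \Delta$. The expected gains sum to at most $n\eps \le \eta^2$, and thus
    \[
        d_s \bE[\mathbf{1}_{\cE} \cdot (z-b)^+] \le \eta^2 + \Delta + (1 - \Pr[\cE]) \cdot W/\kappa = O(\eta) W .
    \]
    Outside $\cE$ we use $(z-b)^+ \le z$. Altogether, $\bE[(z - b_{(s+1)})^+] = O(\eta)\, z$.

    \paragraph{Step 6: the poor bidders are priced out.}
    Let $Y$ be the expected number of clicks that the poor bidders get in a random contested copy. Their total value is at most $Y$. Every click costs at least $b_{(s+1)}$, and each copy has $D_s = 1$ clicks, so by Step~5 they pay at least $zY - O(\eta)\, z$. Summing their ROI constraints gives
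    \[
        zY - O(\eta)\, z \le Y + \eta^2 .
    \]
    For small $\eta$ we have $z \ge \kappa^2 \omega \ge (1+\omega)/2 > 1$, so $Y = O(\eta)$. The welfare is therefore at most $1 + \alpha + O(\eta)$. Comparing with \eqref{eq:opt} completes the proof.
\end{proof}

The two sides now meet for every regular layout.

\begin{corollary}
\label{cor:exact}
    If $\cD$ is a finite set of regular layouts, then
    \[
        \pos(\cD) = \frac12 \left( 1 + \sqrt{1 - \max_{d \in \cD} \frac{d_2}{d_1}} \right).
    \]
    Every layout $d$ satisfies $1/(1+\theta) \le \pos(d) \le \varphi(\theta)$, and hence $\theta/4 \le 1 - \pos(d) \le \theta$. Moreover, $\pos(d) = 1$ if and only if $s = 1$, and $\pos(d) = 1/2$ if and only if $d_1 = d_2$.
\end{corollary}
\begin{proof}
    Combine Corollary~\ref{cor:explicit} with Theorem~\ref{thm:tight}, noting that regular layouts have $\rho = \theta = \sigma$ and that $1 - \varphi(\theta) \ge \theta/4$. Finally, $\theta = 0$ exactly when $s = 1$, and $\theta = 1$ exactly when $d_1 = d_2$.
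\end{proof}

As a consequence, discarding clicks can raise the welfare of the best equilibrium. In the hard instance for the layout $(1,1)$, every equilibrium has welfare at most $(1/2 + \gamma) \cdot \opt$. Degrading the layout to $(1, 3/4)$ keeps at least $7/8$ of the optimal welfare, and $\varphi(3/4) = 3/4$. After subdivision, the degraded instance has $\eps$-equilibria with at least $21/32$ of the \emph{original} optimal welfare, less $n\eps$.

\section{The Trade-off between Anarchy and Stability}

Finally, we compare the two measures over all layouts. Specialized to a common layout with $s \ge 2$ slots, Theorem~1 of \citet{deng2023gsp} states that
\begin{equation}
\label{eq:poa}
    \poa(d) \ge \min_{2 \le k \le s} \frac{\rho\, D_{k-1}}{D_{k-1} - d_{k+1} + \rho\, D_k}.
\end{equation}

\begin{theorem}
\label{thm:frontier}
    Every layout $d$ with $s \ge 2$ slots satisfies $\poa(d) \le \rho/(1+\rho)$ and $\pos(d) \le \varphi(\rho)$. Consequently,
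    \[
        \frac{\poa(d)}{1 - \poa(d)} \ \le\ \rho \ \le\ 4 \cdot \pos(d) \cdot (1 - \pos(d)).
    \]
    Conversely, for every $\rho \in (0,1]$ and $s \ge 2$, the geometric layout $d = (1, \rho, \dots, \rho^{s-1})$ satisfies
    \[
        \pos(d) = \varphi(\rho) \qquad \text{and} \qquad \poa(d) \ge \frac{\rho}{1 + \rho + \rho/(s-1)} .
    \]
\end{theorem}
\begin{proof}
    Corollary~\ref{cor:exact} gives $1/2 \le \pos(d) \le \varphi(\theta) \le \varphi(\rho)$. The function $4x(1-x)$ is decreasing on $[1/2,1]$ and equals $\rho$ at $x = \varphi(\rho)$. This proves the first claims about the PoS.

    For the PoA, we adapt the construction in Theorem~2 of \citet{deng2023gsp} to a general layout. There are bidders $1, \dots, s$, one \emph{blocker}, and $s$ \emph{outsiders}. Fix $\gamma > 0$. All values and bids not listed below are $0$.
    \begin{itemize}
        \item In auction $k \in [s-1]$, bidder $k$ has value $(1+\gamma)\, d_k/d_2$ and bids $\gamma$. The blocker has value $\gamma$ and bids $\infty$.
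        \item In auction $s$, the outsiders have value $1$, and bidders $1, \dots, s$ bid $1+\gamma$.
    \end{itemize}
    Bidder $k < s$ receives value $(1+\gamma)\, d_k$ for free in auction $k$, and pays that amount in auction $s$. She could gain value only by passing the blocker, at an infinite price. Bidder $s$ has no value and pays nothing. The blocker pays exactly her value and cannot gain more. An outsider would pay $1+\gamma$ per click for any slot. So this is an exact equilibrium. As $\gamma \to 0$, its welfare tends to $D_{s-1}$, while $\opt$ tends to $D_{s-1}/\rho + D_s$. The limiting ratio is at most $\rho/(1+\rho)$.

    A geometric layout is regular, so its PoS is $\varphi(\rho)$. The denominator in \eqref{eq:poa} equals $(1+\rho) D_{k-1} + \rho\, d_k - d_{k+1}$. For $k < s$ the last two terms cancel. For $k = s$ they sum to $\rho\, d_s \le \rho\, D_{s-1}/(s-1)$. This gives the stated bound on the PoA.
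\end{proof}

Thus the curve $\big(\rho/(1+\rho),\ \varphi(\rho)\big)$, for $0 < \rho \le 1$, dominates the pair $(\poa, \pos)$ of every layout with at least two slots, and each of its points is a limit of such pairs. Along this curve, every gain in the worst equilibrium is paid for by a loss in the best one.

\end{document}
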